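# ON NEARLY OPTIMAL DECISIONS IN STOCHASTIC PROGRAMS WITH SEMICONTINUOUS INTEGRANDS

Claude

*Autonomous unpublished manuscript*

## A Minimax Criterion and Two Counterexamples

If integrands are discontinuous, epi-convergence of the empirical functions does not imply that the computed decisions are nearly feasible and nearly optimal for the true problem. We ask when any randomized method can obtain such decisions from an i.i.d. sample. The decision set is compact, and the integrands are bounded and lower semicontinuous in the decision.

Let $d$ be the supremum of the limiting Bayes errors. For compact support, jointly lower semicontinuous integrands and a closed family of distributions, every error level above $d$ can be guaranteed by a bounded sequential procedure, however fast the numerical tolerance must decrease with the sample size. This fails for every level below $d$. Without tolerances, and for any analytic family, $d$ is the least asymptotic error that a universally measurable method can attain for all distributions, provided that a medial limit exists (as it does under the continuum hypothesis).

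We also construct two probability functions with $C^\infty$ constraints on the unit square. For the first, no method is consistent. The second has $d=0$, yet no Borel method is consistent at tolerance zero.

*Keywords:* stochastic programming, discontinuous integrands, probabilistic constraints, consistency, minimax theorem, medial limit

*AMS Subject Classification:* 90C15, 62C20, 62G20, 28A05

## 1. INTRODUCTION

Stability theory is meant to justify the use of a surrogate problem, built from a sample, in place of a problem with unknown distribution. Vogel and Lachout [23] showed how scalar limit theorems lead to epi-convergence of the surrogate functions when the integrands are only lower semicontinuous (l.s.c.) in the decision; see also [1]. This generality is needed for functions that represent probabilities. For minimization over a fixed compact set, it follows that the optimal values converge and that the computed decisions approach the true solution set.

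The user, however, implements the computed decision and pays its true cost. If the true functions are discontinuous, points arbitrarily close to the solution set may be expensive or grossly infeasible. The known remedies are sufficient conditions: continuity as in [23, Section 4], uniform laws of large numbers (cf. [18, 21]), or convex constraints (cf. [5]). They leave open whether some other use of the sample would always succeed and, if not, which programs can be solved.

We treat these questions for i.i.d. samples, randomized decisions from a compact set, and bounded integrands which are l.s.c. in the decision. One obstacle is evident. There may be a prior on the unknown distribution under which, after any finite sample, each decision has posterior probability zero of being nearly optimal. We call such a prior *opaque*. The supremum $d$ of the error levels at which opaque priors exist is called the *defect*. Our two main theorems give settings in which there is no other obstacle.

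Theorem 3.1 assumes a compact support, jointly l.s.c. integrands and a closed family of distributions. It allows a numerical tolerance. Covering arguments pay for a tolerance $\delta$ with a sample size of order $\log(1/\delta)$, cf. [14]. We let the required tolerance decrease with the sample size at an arbitrary prescribed speed. Every error level above $d$ can still be guaranteed, uniformly over the family, by a Borel procedure with a bounded stopping time.

Theorem 3.2 allows no tolerance and does not need these three assumptions. It gives one universally measurable method whose asymptotic error is at most $d$, almost surely under every distribution of an analytic family. Thus a program can be solved for all distributions if and only if it can be solved under every prior. This theorem assumes that a medial limit exists, which follows from the continuum hypothesis or Martin's axiom but is not provable in ZFC.

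Both $d>0$ and $d=0$ occur for the maximization of $P\{z:\gamma(x,z)\le0\}$ with $\gamma\in C^\infty$ and $x,z\in[0,1]$, although epi-convergence always holds there. Theorem 4.1 shows moreover that "universally measurable" cannot be replaced by "Borel" in Theorem 3.2.

For a fixed sample size, the comparison of Bayes and minimax risks goes back to [24]. For consistency, the corresponding principle is false in general estimation problems. Doob's theorem [7] gives consistency under every prior even for functionals which have no everywhere consistent estimator, cf. [13]. Solvability at a distribution-free rate is characterized by stability in [20]. Distribution-dependent rates are classified by infinite trees in [4, 9], for binary classifiers which may leave the given class. Probability maximization is studied in [2] for finitely supported distributions and rules that need not be measurable; see [10] for Borel rules.

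Several of our tools have precedents. Medial limits are used in [15] to construct universally measurable exact estimators. The random singular measures of Section 4 follow the idea of [6]. Theorem 4.1 builds on the category arguments of [3, 17] and on a ranking idea from [2].

Section 2 introduces the defect and provides auxiliary results. Section 3 contains the two main theorems. Section 4 deals with probability functions.

Throughout, $X\subset\mathbb R^p$ is nonempty and compact, $\Xi\subset\mathbb R^m$ is a Borel set, and $Z_1,Z_2,\dots$ are i.i.d. with an unknown distribution $P\in\mathcal P$ on $\Xi$. We consider the problem

$$(I\!P_P)\qquad \min\{f^0(P,x):\ x\in X,\ f^i(P,x)\le\eta^i,\ i=1,\dots,q\},\qquad f^i(P,x):=\int\varphi^i(x,z)\,\mathrm dP(z),$$

with $q\ge0$ and $\eta^i\in[0,1]$. The following assumptions are always in force.

(C1) The functions $\varphi^i\,|\,X\times\Xi\to[0,1]$, $i=0,\dots,q$, are Borel, and $\varphi^i(\cdot,z)$ is l.s.c. for each $z$.

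(C2) $\mathcal P$ is a nonempty analytic (for instance Borel) set of distributions for which $(I\!P_P)$ is feasible.

Let $v(P)$ be the optimal value. The *error* of a decision $x$ is

$$e(P,x):=\max\{0,\ f^0(P,x)-v(P),\ f^1(P,x)-\eta^1,\dots,f^q(P,x)-\eta^q\}.\tag{1.1}$$

## 2. DECISION RULES AND OPAQUE PRIORS

By $\mathcal M(Y)$ we denote the Borel probability measures on a metric space $Y$, with the weak topology. The facts on Borel and analytic sets used below can be found in [11].

**Lemma 2.1.** $\Xi$ can be identified, by a Borel isomorphism, with a Borel subset of a compact metric space $\bar\Xi$ in such a way that there are continuous functions $\psi^i_j\,|\,X\times\bar\Xi\to[0,1]$ which are nondecreasing in $j\in\mathbb N$ and converge to $\varphi^i$ on $X\times\Xi$.

Proof. Put $\psi_j^i(x,z):=\min_{y\in X}\big(\varphi^i(y,z)+j\|x-y\|\big)$. These functions are $j$-Lipschitz in $x$ and increase to $\varphi^i$. They are Borel in $z$, because a Borel set with compact sections has a Borel projection.

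Hence $z\mapsto\big(z,(\psi^i_j(\cdot,z))_{i,j}\big)$ is an injective Borel map into the product of $\mathbb R^m\cup\{\infty\}$ and countably many compact sets of Lipschitz functions. By the Lusin–Souslin theorem it is a Borel isomorphism onto a Borel set. Let $\bar\Xi$ be the closure of this set, and extend $\psi^i_j$ by evaluating the corresponding coordinate. □

We extend $\varphi^i$ by $\psi^i_\infty:=\sup_j\psi^i_j$ and put $v(P):=1$ for infeasible problems. Then $f^i$ is l.s.c. on the compact space $\mathcal M(\bar\Xi)\times X$. Consequently $v$ is l.s.c., $e$ is Borel, and (C2) permits the family of *all* distributions with a feasible problem.

For $\theta=(P,c)\in\mathcal M(\bar\Xi)\times[0,1]$ and $j\in\mathbb N\cup\{\infty\}$, let $\ell_j(\theta,x)$ be the right-hand side of (1.1) with $\psi^i_j$ in place of $\varphi^i$ and $c$ in place of $v(P)$. The functions $\ell_j$, $j<\infty$, are continuous and increase to $\ell_\infty$. With $\theta_P:=(P,v(P))$ we have $\ell_\infty(\theta_P,\cdot)=e(P,\cdot)$.

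**Definition 2.1.** An *$n$-rule* is a universally measurable map $\kappa\,|\,\Xi^n\to\mathcal M(X)$. It is applied by drawing a decision from $\kappa(Z_1,\dots,Z_n)$. It is called *continuous* if it is given by a continuous map on $\bar\Xi^n$.

A *method* is a sequence of decisions $x_n=h_n(Z_1,\dots,Z_n,U)$, where the $h_n$ are universally measurable and $U$ is uniform on $[0,1]$ and independent of the sample. It is *Borel* if all $h_n$ are Borel.

A *prior* $\Pi$ is a Borel probability measure carried by $\mathcal P$. Under $\Pi$, first $P$ is drawn and then the sample. We write $\Pi(\cdot\,|\,\bar z)$ for the posterior given $(Z_1,\dots,Z_n)=\bar z$.

**Definition 2.2.** A prior $\Pi$ is *$\varepsilon$-opaque* if, for every $n$ and almost all $\bar z\in\Xi^n$,

$$\Pi\big(\{P:e(P,x)\le\varepsilon\}\,\big|\,\bar z\big)=0\qquad\forall x\in X.$$

The *defect* $d$ is the supremum of all $\varepsilon\ge0$ for which an $\varepsilon$-opaque prior exists. If there is none, $d:=0$.

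Under an $\varepsilon$-opaque prior every rule has error greater than $\varepsilon$ almost surely. Under any other prior, von Neumann's selection theorem provides a Borel rule whose error is at most $\varepsilon$ with positive probability.

The next two lemmas use the familiar device of a test sample.

**Lemma 2.2.** Let $\rho_n:=2n^{-1/4}$ and $\beta_n:=(2q+3)e^{-\sqrt n/2}$. There are Borel functions $\hat e_{n,j}\,|\,X\times\bar\Xi^n\to[0,1]$, upper semicontinuous (u.s.c.) for $j<\infty$, and numbers $\omega_n(P)\to0$ with the following property. For all $P$, $x$ and $j\le\infty$, with probability at least $1-\beta_n$,

$$\ell_j(\theta_P,x)-\rho_n\ \le\ \hat e_{n,j}(x,Z_1,\dots,Z_n)\ \le\ \ell_j(\theta_P,x)+\rho_n+\omega_n(P).\tag{2.1}$$

Proof. Let $(\zeta_k)$ be dense in the unit ball of $C(\bar\Xi)$. Then $D(P,Q):=\sum_k2^{-k}|\int\zeta_k\,\mathrm d(P-Q)|$ metrizes $\mathcal M(\bar\Xi)$. With the empirical measure $P_n$ put

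$$v_n:=\min\{v(Q):D(Q,P_n)\le\rho_n\},\qquad \hat e_{n,j}:=\ell_j\big((P_n,v_n),x\big).$$

Since $v_n$ is l.s.c. in the sample, $\hat e_{n,j}$ is u.s.c. for finite $j$.

We have $\mathrm E\,D(P_n,P)\le n^{-1/2}$. By the bounded differences inequality, $D(P_n,P)\le\rho_n$ with probability at least $1-e^{-\sqrt n/2}$. In that case $v(P)-\omega_n(P)\le v_n\le v(P)$, where

$$\omega_n(P):=v(P)-\min\{v(Q):D(Q,P)\le2\rho_n\}.$$

This tends to zero because $v$ is l.s.c. By Hoeffding's inequality, each of the $q+1$ integrals $\int\psi^i_j(x,\cdot)\,\mathrm dP_n$ deviates from its mean by more than $\rho_n$ with probability at most $2e^{-8\sqrt n}$. □

**Lemma 2.3.** Let countably many rules be given. Let $e_*(P)$ be the infimum of all $\varepsilon$ such that, under $P$, one of them has error at most $\varepsilon$ with positive probability. Then there is a method with

$$\limsup_{n\to\infty}e(P,x_n)\le e_*(P)\quad\text{a.s.}\qquad\forall P\in\mathcal P.$$

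It is Borel if the rules are Borel.

Proof. Apply every rule infinitely often, to disjoint blocks of the observations with odd index and with independent randomization. The resulting candidates $y_1,y_2,\dots$ are independent, so $\inf_ke(P,y_k)\le e_*(P)$ a.s.

At times $2n$ and $2n+1$, consider the candidates obtained from the first $n$ odd observations. There are at most $n$ of them. Choose the first one that minimizes $\hat e_{n,\infty}$, computed from the first $n$ even observations. (Use a fixed decision while there is no candidate.)

Since $\sum n\beta_n<\infty$, almost surely (2.1) holds for all these candidates once $n$ is large. The error of the chosen candidate then exceeds the least available error by at most $2\rho_n+\omega_n(P)$. □

**Remark 2.1.** If all $f^i(P,\cdot)$ are continuous, Lemma 2.3 applied to a countable dense set of constant decisions gives $d=0$. The same holds if $\mathcal P$ is dominated by a probability measure $\mu$. In that case one chooses countably many decisions whose integrands are dense, in $L^1(\mu)^{q+1}$, among those of all decisions.

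The *Bayes error* $b_n(\Pi)$ is the infimum over all $n$-rules of the expected error under $\Pi$. It is nonincreasing in $n$. For $q=0$ it is the expected amount by which the optimal value of the surrogate problem, formed with the posterior mean of $P$, exceeds $v(P)$.

**Proposition 2.1.** $\displaystyle d=\sup_\Pi\ \lim_{n\to\infty}b_n(\Pi)$.

Proof. An $\varepsilon$-opaque prior has $b_n(\Pi)\ge\varepsilon$ for all $n$.

Conversely, let $\Pi$ be any prior and $\varepsilon>d$. For a Borel rule $\kappa$, let $\mathcal P_\kappa$ be the Borel set of all $P$ under which $\kappa$ has error at most $\varepsilon$ with positive probability. Choose countably many rules for which $\Pi(\bigcup\mathcal P_\kappa)$ is maximal. If the maximum were less than one, $\Pi$ conditioned on the complement would be $\varepsilon$-opaque. Hence it equals one. Lemma 2.3 and Fatou's lemma give $\lim b_n(\Pi)\le\varepsilon$. □

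## 3. ATTAINABILITY OF THE DEFECT

We now pass from rules adapted to a prior to rules which serve all distributions. Put

$$\Theta:=\{(P,c):P\in\mathcal P,\ v(P)\le c\le1\}.$$

This set is analytic, and $\ell_\infty((P,c),\cdot)\le e(P,\cdot)$ on it. For a fixed $\varepsilon>d$, an $n$-rule $\kappa$ and $\theta=(P,c)$, define the *score*

$$S_j(\theta,\kappa):=\iint\big(\varepsilon-\ell_j(\theta,x)\big)^+\,\kappa(\bar z)(\mathrm dx)\,\mathrm dP^n(\bar z).$$

It decreases to $S_\infty$ as $j\to\infty$. It is continuous in $\theta$ if $j<\infty$ and $\kappa$ is continuous.

**Lemma 3.1.** Let $\varepsilon>d$, let $K\subset\Theta$ be compact, and let $n_0\in\mathbb N$. For every sequence $(j_n)$ in $\mathbb N$ there are $k\ge n_0$ and continuous $n$-rules $\kappa_n$, $n_0\le n\le k$, such that

$$\sum_{n=n_0}^kS_{j_n}(\theta,\kappa_n)>1\qquad\forall\theta\in K.\tag{3.1}$$

Proof. Let $\mathcal G_k\subset C(K)$ be the set of all sums of the form (3.1). It is convex, because rules can be mixed.

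Take $\Lambda\in\mathcal M(K)$. Its first marginal is a prior, which is not $\varepsilon'$-opaque for $d<\varepsilon'<\varepsilon$. Hence some Borel rule $\kappa$ satisfies $\int S_\infty(\theta,\kappa)\,\mathrm d\Lambda=2a>0$.

Ignoring superfluous observations, we regard $\kappa$ as an $n$-rule for each large $n$. By Lusin's theorem and Dugundji's extension theorem, it agrees with a continuous $n$-rule $\kappa_n$ outside a set whose $\int P^n\,\mathrm d\Lambda$-measure is less than $a/\varepsilon$. Since $S_{j_n}\ge S_\infty$, we obtain $\int S_{j_n}(\theta,\kappa_n)\,\mathrm d\Lambda\ge a$ for all large $n$.

Thus the open sets

$$\Big\{\Lambda:\int g\,\mathrm d\Lambda>1\text{ for some }g\in\mathcal G_k\Big\}$$

cover the compact space $\mathcal M(K)$. They increase with $k$, so one of them is the whole space. Fix such a $k$.

Suppose that $\mathcal G_k$ does not meet the open convex set $\{g\in C(K):\min g>1\}$. The Hahn–Banach theorem then gives $\Lambda\in\mathcal M(K)$ with $\int g\,\mathrm d\Lambda\le1$ for all $g\in\mathcal G_k$, a contradiction. □

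We first allow a tolerance, under the following additional assumption.

(C3) $\Xi$ is compact, the $\varphi^i$ are l.s.c. on $X\times\Xi$, and $\mathcal P$ is weakly closed.

Given the first two requirements, the family of all distributions with a feasible problem is closed.

**Definition 3.1.** For $\delta>0$ let

$$\varphi^{i,\delta}(x,z):=\min\{\varphi^i(y,w):(y,w)\in X\times\Xi,\ \|(y,w)-(x,z)\|\le\delta\}.$$

The *error at tolerance $\delta$*, denoted by $e^\delta(P,x)$, is (1.1) with $\varphi^{i,\delta}$ in place of $\varphi^i$ and with $v(P)$ unchanged.

A *sequential procedure* is a method together with a stopping time $\tau\ge1$, where $\{\tau=n\}$ is determined by $Z_1,\dots,Z_n,U$.

The $\varphi^{i,\delta}$ are the envelopes of the pointwise approach in [23], taken in both variables. The functions $e^\delta(P,\cdot)$ are l.s.c. and increase to $e(P,\cdot)$ as $\delta\downarrow0$.

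**Theorem 3.1.** Let (C1)–(C3) be satisfied and $0<\alpha<1$.

(i) If $\varepsilon>d$, then for every sequence $(\delta_n)$ of positive numbers there is a Borel sequential procedure with bounded $\tau$ such that

$$\Pr\nolimits_P\{e^{\delta_\tau}(P,x_\tau)\le\varepsilon\}\ge1-\alpha\qquad\forall P\in\mathcal P.$$

(ii) If $0\le\varepsilon<d$, then there is a sequence $(\delta_n)$ of positive numbers such that every sequential procedure satisfies

$$\Pr\nolimits_P\{\tau<\infty,\ e^{\delta_\tau}(P,x_\tau)\le\varepsilon\}\le\alpha\qquad\text{for some }P\in\mathcal P.$$

Proof. i) Under (C3) we may take $\bar\Xi=\Xi$ and

$$\psi^i_j(x,z):=\min_{(y,w)}\big(\varphi^i(y,w)+j\|(y,w)-(x,z)\|\big).$$

Then $\Theta$ is compact and $\psi^i_j\ge\varphi^{i,1/j}$, so that $\ell_j(\theta_P,\cdot)\ge e^{1/j}(P,\cdot)$.

Choose $d<\varepsilon_0<\varepsilon_1<\varepsilon$ and integers $\nu_n\to\infty$ with $\rho_{\nu_n}\le\varepsilon-\varepsilon_1$ and $\sum\beta_{\nu_n}\le\alpha/2$. Put $N_n:=\sum_{i\le n}(i+\nu_i)$ and take integers $j_n\ge1/\delta_{N_n}$. Apply Lemma 3.1, with $\varepsilon_0$ and $K=\Theta$, to consecutive ranges of $n$. This yields continuous $n$-rules with

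$$\sum_{n=1}^\infty S_{j_n}(\theta,\kappa_n)=\infty\qquad\forall\theta\in\Theta.\tag{3.2}$$

In stage $n$ we apply $\kappa_n$ to $n$ new observations and obtain a candidate $y_n$. We compute $\hat e_{\nu_n,j_n}(y_n,\cdot)$ from $\nu_n$ further observations and accept $y_n$ if this value is less than $\varepsilon_1$. Stage $n$ ends at time $N_n$.

Fix $P$ and let all stages be run. The events $\{\ell_{j_n}(\theta_P,y_n)<\varepsilon_0\}$ are independent, with probabilities at least $S_{j_n}(\theta_P,\kappa_n)/\varepsilon_0$. By (3.2), infinitely many of them occur a.s. Moreover, a.s. (2.1) holds in all but finitely many stages. Hence some candidate is accepted a.s.

Acceptance within the first $k$ stages is an open condition on the observations and candidates. Their joint distribution depends continuously on $P$. Therefore its probability is l.s.c. in $P$, and it increases to one as $k\to\infty$. As $\mathcal P$ is compact, there is a $k$ for which it exceeds $1-\alpha/2$ for all $P$.

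We stop at the first acceptance, or after stage $k$. With probability at least $1-\alpha$, some $y_n$ is accepted and (2.1) holds in its stage. Then $\tau=N_n$ and

$$e^{\delta_\tau}(P,y_n)\le\ell_{j_n}(\theta_P,y_n)<\varepsilon_1+\rho_{\nu_n}\le\varepsilon.$$

ii) Let $\Pi$ be $\varepsilon$-opaque and put

$$G_n^\delta(\bar z,x):=\Pi\big(\{P:e^\delta(P,x)\le\varepsilon\}\,\big|\,\bar z\big),\qquad\bar z\in\Xi^n.$$

By Fatou's lemma, $G^\delta_n(\bar z,\cdot)$ is u.s.c. For almost all $\bar z$ it decreases to zero at every $x$ as $\delta\downarrow0$. Dini's theorem and dominated convergence give

$$\lim_{\delta\downarrow0}\ \mathrm E\max_{x\in X}G^\delta_n(Z_1,\dots,Z_n,x)=0.\tag{3.3}$$

Choose $\delta_n$ so that this expectation is at most $\alpha2^{-n}$. Under $\Pi$, any method then satisfies $e^{\delta_n}(P,x_n)\le\varepsilon$ for some $n$ with probability at most $\alpha$. The same bound must hold for at least one $P\in\mathcal P$. □

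To remove the tolerance we need a limit operation on rules which commutes with all integrals.

**Definition 3.2.** A *medial limit* is a linear functional $\operatorname{med}$ on the bounded real sequences, with $\liminf\le\operatorname{med}\le\limsup$, which has the following property. If $(g_j)$ is a uniformly bounded sequence of universally measurable functions on a Polish space, then $\operatorname{med}_jg_j$ is universally measurable and

$$\int\operatorname{med}_jg_j\,\mathrm d\mu=\operatorname{med}_j\int g_j\,\mathrm d\mu$$

for every Borel probability measure $\mu$.

Medial limits exist under the continuum hypothesis (Mokobodzki, see [16]) and under Martin's axiom [19]. Their nonexistence is also consistent with ZFC [12].

A single passage to the limit in (3.1) is not enough. The number of terms depends on $(j_n)$, and the score of a given $\theta$ could escape to larger and larger $n$. We prevent this by iterating the limit along a tree.

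**Theorem 3.2.** Let (C1) and (C2) be satisfied.

(i) If a medial limit exists, there is a method such that

$$\limsup_{n\to\infty}e(P,x_n)\le d\quad\text{a.s.}\qquad\forall P\in\mathcal P.$$

(ii) For every method and every $0\le\varepsilon<d$ there is a $P\in\mathcal P$ under which, almost surely, $e(P,x_n)>\varepsilon$ for all $n$.

Proof. Assertion (ii) holds for almost all $P$ under an $\varepsilon$-opaque prior.

For (i), fix $\varepsilon>d$. We construct countably many rules such that, for every $\theta\in\Theta$, one of them has $S_\infty(\theta,\cdot)>0$. For $\theta=\theta_P$ this rule has error less than $\varepsilon$ with positive probability. Lemma 2.3, applied to the rules for all rational $\varepsilon>d$, then proves (i).

*Step 1: the tree.* Let $\Phi$ be a continuous map of $\mathbb N^{\mathbb N}$ onto $\Theta$. For $s=(s_1,\dots,s_k)$ put

$$\Theta_s:=\Phi\big(\{\sigma:\sigma_n\le s_n\text{ for }n\le k\}\big).$$

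Call $s$ *sufficient* if there are continuous $n$-rules $\kappa^s_n$, $n\le k$, with

$$\sum_{n=1}^kS_{s_n}(\theta,\kappa_n^s)>1\qquad\forall\theta\in\Theta_s.\tag{3.4}$$

Every infinite sequence $(j_n)$ has a sufficient initial segment. Indeed, Lemma 3.1 with $n_0=1$ gives (3.1) on the compact set $K=\Phi(\{\sigma:\sigma_n\le j_n\ \forall n\})$. By continuity, (3.1) holds on an open neighborhood of $K$. This neighborhood contains $\Theta_{(j_1,\dots,j_k)}$ for all large $k$, by a diagonal subsequence argument and the continuity of $\Phi$. Any further rules needed in (3.4) may be chosen arbitrarily, since scores are nonnegative.

Call a sufficient sequence *final* if no proper initial segment of it is sufficient. For each final $t$, fix rules $\kappa^t_n$ satisfying (3.4). Let $\mathcal T$ be the countable tree of all initial segments of final sequences, including the empty one. It has no infinite branch. If $s\in\mathcal T$ is not final, then $(s,j)\in\mathcal T$ for all $j\in\mathbb N$.

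*Step 2: the rules.* For $s\in\mathcal T$ and a bounded family $(a_t)$ indexed by the final extensions $t$ of $s$, define by recursion on $\mathcal T$

$$\operatorname{Med}_s a_t:=a_s\ \text{ if $s$ is final},\qquad \operatorname{Med}_s a_t:=\operatorname{med}_j\operatorname{Med}_{(s,j)}a_t\ \text{ otherwise}.$$

By induction on $\mathcal T$, the functional $\operatorname{Med}_s$ is linear, positive and normalized. It also preserves universal measurability and commutes with integrals.

Let $s$ be non-final, of length $n-1$. Since $X$ is compact, the Riesz representation theorem defines an $n$-rule $\kappa_s$ by

$$\int g\,\mathrm d\kappa_s(\bar z):=\operatorname{Med}_s\int g\,\mathrm d\kappa_n^t(\bar z),\qquad g\in C(X).$$

For finite $i$ the function $\ell_i(\theta,\cdot)$ is continuous. Hence

$$S_i(\theta,\kappa_s)=\operatorname{Med}_sS_i(\theta,\kappa^t_n)\ge\operatorname{Med}_sS_{t_n}(\theta,\kappa^t_n).$$

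The inequality holds because $S_i\ge S_{t_n}$ for $t_n\ge i$, while the values $t_n<i$ affect only finitely many terms of the outermost medial limit. Letting $i\to\infty$ we obtain

$$S_\infty(\theta,\kappa_s)\ge\operatorname{Med}_sS_{t_n}(\theta,\kappa_n^t).\tag{3.5}$$

*Step 3: every $\theta$ has a positive score.* Let $\theta=\Phi(\sigma)$, and suppose that $S_\infty(\theta,\kappa_s)=0$ for all non-final $s$. For $s\in\mathcal T$ of length $k$ put

$$W(s):=\sum_{n=1}^k\operatorname{Med}_sS_{t_n}(\theta,\kappa^t_n).$$

Then $W(\emptyset)=0$. For non-final $s$ of length $k$, (3.5) gives

$$\operatorname{med}_jW(s,j)=W(s)+\operatorname{Med}_sS_{t_{k+1}}(\theta,\kappa^t_{k+1})=W(s).$$

Thus $W(s)<1$ implies $W(s,j)<1$ for infinitely many $j$, in particular for some $j\ge\sigma_{k+1}$.

Start at the root and repeat this choice. After finitely many steps we reach a final $t$ with $\theta\in\Theta_t$ and $W(t)<1$. But $W(t)$ is the sum in (3.4) for $t$, a contradiction. □

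Together with Proposition 2.1 we obtain the following criterion.

**Corollary 3.1.** Let (C1) and (C2) be satisfied and suppose that a medial limit exists. Then the following assertions are equivalent.

(i) Some method satisfies $e(P,x_n)\to0$ a.s. for all $P\in\mathcal P$.

(ii) Some method satisfies $e(P,x_n)\to0$ in probability for all $P\in\mathcal P$.

(iii) $b_n(\Pi)\to0$ for every prior $\Pi$.

(iv) There is no $\varepsilon$-opaque prior with $\varepsilon>0$.

## 4. SMOOTH CONSTRAINTS AND THEIR PROBABILITIES

Let $X=\Xi=[0,1]$ and $q=0$, and let $\mathcal P$ consist of all distributions. For a continuous $\gamma$ we consider

$$\min_{x\in[0,1]}\ 1-P(M(x)),\qquad M(x):=\{z\in[0,1]:\gamma(x,z)\le0\}.\tag{4.1}$$

Assumptions (C1)–(C3) hold, and the empirical objective functions epi-converge a.s. under every $P$, see [1, 23].

Suppose that $A$ and $B$ are inverse limits of sequences of finite sets and that $R\subset A\times B$ is closed. We may identify $A$ and $B$ with compact subsets of $[0,1]$. By Whitney's theorem, $R$ is the zero set of a nonnegative $\gamma\in C^\infty(\mathbb R^2)$. Then $M(x)$ is the section of $R$ for $x\in A$, and it is empty otherwise. It therefore suffices to construct such relations.

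**Proposition 4.1.** There is a $C^\infty$ function $\gamma$ for which (4.1) has defect $1$. For every method there is a $P$ such that $\max_xP(M(x))=1$, but $P(M(x_n))=0$ a.s. for all $n$.

Proof. Let $I_k:=\{1,\dots,2^k\}$. The elements of $A$ are the sequences $a=(a_k)$ of tables $a_k\,|\,I_k\to\{0,1\}$. Put $B:=\prod_k(I_k\times\{0,1\})$ and

$$M(a):=\{(u_k,y_k)_k:\ y_k=a_k(u_k)\ \forall k\}.$$

Let $P_a$ be the distribution on $M(a)$ under which the $u_k$ are independent and uniform. Then $v(P_a)=0$. As prior, let all table entries be independent fair bits.

For $x\in A$ we have $P_a(M(x))=\prod_k\lambda_k$, where $\lambda_k$ is the proportion of $I_k$ on which $a_k$ and $x_k$ agree. A sample of size $n$ reveals at most $n$ entries of each table, and the other entries remain independent and fair. Under the posterior, the $\lambda_k$ are thus independent, with means at most $3/4$ as soon as $2^k\ge2n$.

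Hence $P_a(M(x))=0$ with posterior probability one, for each $x$. The prior is $\varepsilon$-opaque for all $\varepsilon<1$. □

For this $P$, the probabilistic constraint $P(M(x))\ge\eta$ is feasible for every $\eta\in(0,1]$, but the method never produces a decision which satisfies it even approximately.

**Remark 4.1.** In the same example the optimal value is consistently estimable, but it admits no informative distribution-free upper confidence bound, in contrast to the situations studied in [22].

Let $Q_{a,k}$ arise from $P_a$ by replacing the $y_i$, $i>k$, by independent fair bits. Then $v(Q_{a,k})=1$. Averaged over $a$, the laws $P_a^n$ and $Q_{a,k}^n$ agree outside the event that two observations share some $u_i$ with $i>k$. This event has probability at most $n^22^{-k}$, and $k$ is arbitrary.

Hence an upper bound of level $1-\alpha$, valid for all distributions, is at least $1$ with average $P_a^n$-probability at least $1-\alpha$. This holds for every $n$, although $v(P_a)=0$.

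Finally we show that the restriction to Borel methods creates an obstacle which no prior can detect.

**Theorem 4.1.** There is a $C^\infty$ function $\gamma$ for which (4.1) has the following properties.

(i) The defect is zero. Moreover, for $\varepsilon,\alpha\in(0,\frac12]$ and every $\delta>0$ there is a Borel $n$-rule which, for all $P$, attains $e^\delta\le\varepsilon$ with probability at least $1-\alpha$. Here $n\le C\varepsilon^{-2}\log\frac1{\varepsilon\alpha}$, with an absolute constant $C$.

(ii) For every Borel method there is a $P$ such that $\max_xP(M(x))=1$, but $P(M(x_n))=0$ a.s. for all $n$.

Proof. *Step 1: construction.* By [8], for each $j$ there is a finite tournament $H_j$ in which any set of at most $j$ vertices is beaten by a common vertex.

We define finite sets $V_j$ and families $\Delta_j$ of nonempty subsets of $V_j$, called *faces*. Let $V_1$ be a singleton and $\Delta_1=\{V_1\}$. Put

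$$V_{j+1}:=\{(u,L,r,b):\ u\in L\in\Delta_j,\ r\in H_j,\ 1\le b\le j\}.$$

We call $(u,L,r,b)$ a *child* of $u$ with *label* $L$ and *rank* $r$, and write $\pi(u,L,r,b):=u$.

A nonempty set $F\subset V_{j+1}$ is a face if its ranks span a transitive subtournament and any two of its elements $(u,L,r,b)$ and $(u',L',r',b')$ satisfy

$$u'\in L\ \text{ if $r$ beats or equals $r'$},\qquad\qquad b=b'\ \text{ if }r=r'.\tag{4.2}$$

Singletons and nonempty subsets of faces are faces. If $F$ is a face, then $\pi(F)$ is contained in a label of highest rank, so it is a face too. Every face $L\in\Delta_j$ arises in this way: take children with label $L$ and common values of $r$ and $b$.

We shall use the following extension property.

(E) Let $F\in\Delta_{j+1}\cup\{\emptyset\}$ with $|F|\le j$, and let $L:=\pi(F)\cup\{u\}\in\Delta_j$. Then $u$ has children $w_1,\dots,w_j\notin F$ such that each $F\cup\{w_b\}$ is a face, but no face contains two of them.

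Indeed, take $w_b=(u,L,r,b)$, where $r$ beats all ranks occurring in $F$.

Let $B$ and $A$ be the inverse limits of $(V_j,\pi)$ and $(\Delta_j,\pi)$, respectively, and put

$$M(x):=\{z\in B:z_j\in x_j\ \forall j\},\qquad x\in A.$$

This relation is closed. Each face in $\Delta_j$ equals $x_j$ for some $x\in A$, and each $u\in x_j$ equals $z_j$ for some $z\in M(x)$.

*Step 2: proof of (i).* Given $\delta$, choose $j$ so large that points of $B$ with the same $j$-th coordinate are at distance at most $\delta$. Consider the following $1$-rule. If $Z_1\in B$ and its $(j+1)$-th coordinate has label $L$, choose a fixed $x\in A$ with $x_j=L$. Otherwise choose a fixed arbitrary decision. In the first case $\varphi^{0,\delta}(x,z)=0$ for all $z\in B$ with $z_j\in L$.

We claim that this rule attains $e^\delta\le\varepsilon$ with probability at least $\varepsilon$, for every $P$. Let $x^*$ be optimal. If $P(M(x^*))\le\varepsilon$, there is nothing to prove.

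Otherwise consider the ranks of the $(j+1)$-th coordinates of the points of $M(x^*)$. They are linearly ordered. Let $r_0$ be the highest one such that the points of $M(x^*)$ of rank at least $r_0$ have mass at least $\varepsilon$. If $Z_1$ is one of these points, then by (4.2) its label contains $z_j$ for all $z\in M(x^*)$ of rank at most $r_0$. The latter points have mass greater than $P(M(x^*))-\varepsilon$. This proves the claim.

The bound does not depend on $\delta$. By (3.3) there is therefore no $\varepsilon$-opaque prior, and $d=0$.

Now apply the rule to $N=\lceil3\varepsilon^{-1}\log(2/\alpha)\rceil$ observations. With probability at least $1-\alpha/2$, one of the candidates has $e^\delta\le\varepsilon/3$. By Hoeffding's inequality, $\lceil\frac92\varepsilon^{-2}\log(4N/\alpha)\rceil$ further observations determine the integrals of $\varphi^{0,\delta}$ for all candidates within $\varepsilon/3$, with probability at least $1-\alpha/2$. The empirically best candidate satisfies (i).

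*Step 3: spaces of tuples.* Let $T_n$ be the compact set of all $(z^1,\dots,z^n)\in B^n$ such that $\{z^1_j,\dots,z^n_j\}\in\Delta_j$ for all $j$. A *cylinder of level $j$* is the subset obtained by prescribing all $j$-th coordinates. It is nonempty whenever these coordinates form a face.

Applying (E) successively at all higher levels, we see that the projection $T_{n+1}\to T_n$ maps each nonempty cylinder of level $j\ge n$ onto a cylinder. By symmetry and composition, all projections $T_N\to T_n$ onto distinct components are open maps.

*Step 4: a generic new point is missed.* Let a Borel method be given, and let $\kappa_n(\bar z)$ be the conditional distribution of $x_n$ given the sample $\bar z$. We show that

$$Y_n:=\big\{(\bar z,z)\in T_{n+1}:\ \kappa_n(\bar z)\{x:z\in M(x)\}=0\big\}$$

is residual in $T_{n+1}$.

For $w\in V_j$ put $A_w:=\{x\in A:w\in x_j\}$. There is a dense $G_\delta$ set $E_n\subset T_n$ on which the countably many Borel functions $\bar z\mapsto\kappa_n(\bar z)(A_w)$ have continuous restrictions. Its preimage in $T_{n+1}$ is residual by Step 3.

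Fix $k$ and a nonempty cylinder in $T_{n+1}$ of level $j>\max\{n,k\}$. Let $u$ be the coordinate prescribed for its last component. The projection of the cylinder contains some $\bar z\in E_n$. Apply (E) to $u$ and the $(j+1)$-th coordinates of $\bar z$. The sets $A_{w_1},\dots,A_{w_j}$ are disjoint, so one of them, say $A_w$, satisfies $\kappa_n(\bar z)(A_w)<1/k$. This inequality persists on $O\cap E_n$ for an open neighborhood $O$ of $\bar z$.

Consider the points $(\bar z',z)$ of the cylinder with $\bar z'\in O$ and $z_{j+1}=w$. They form an open set, which is nonempty by (E). On this set

$$\kappa_n(\bar z')\{x:z\in M(x)\}<1/k\qquad\text{whenever }\bar z'\in E_n.$$

Hence the displayed implication holds on a dense open set, for each $k$. It follows that $Y_n$ is residual. Choose dense open sets $Y_{n,1}\supset Y_{n,2}\supset\cdots$ whose intersection lies in $Y_n$.

*Step 5: the distribution.* We construct cylinders in $T_{2^k}$, $k\ge0$, of increasing levels. The $k$-th cylinder is given by distinct vertices $u_a$, $a\in\{0,1\}^k$, which form a face. We require that $u_{a0}$ and $u_{a1}$ are descendants of $u_a$. We also require that, for $n\le k$, every projection onto $n+1$ distinct components maps the $k$-th cylinder into $Y_{n,k}$.

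Suppose the $(k-1)$-th cylinder is given. Duplicate each component of one of its points, and take the coordinates at a higher level $j\ge2^k$. Applying (E) $2^k$ times, choose pairwise distinct children of these coordinates which form a face. They define a nonempty cylinder in $T_{2^k}$. By Step 3, the finitely many relevant preimages of the $Y_{n,k}$ are dense and open. Hence a smaller cylinder has the required properties.

Each $a\in\{0,1\}^{\mathbb N}$ now determines a point $z^a\in B$, and $a\mapsto z^a$ is continuous and injective. Its image is compact, and its $j$-th coordinates form a face $x^*_j$ for each $j$. The image therefore equals $M(x^*)$ with $x^*=(x^*_j)\in A$. By construction, every tuple of $n+1$ distinct points of $M(x^*)$ lies in $Y_{n,k}$ for all large $k$, hence in $Y_n$.

Let $P$ be the image of the coin-tossing measure under $a\mapsto z^a$. Then $P(M(x^*))=1$. Since $P$ has no atoms, $P^{n+1}(Y_n)=1$, and thus

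$$\mathrm E\,P(M(x_n))=\int\kappa_n(\bar z)\{x:z\in M(x)\}\,\mathrm dP^{n+1}(\bar z,z)=0\qquad\forall n.\qquad□$$

**Remark 4.2.** If a medial limit exists, Theorem 3.2 solves this program for all $P$ by a universally measurable method. On the other hand, Step 4 uses only the Baire property of the restriction of $\kappa_n$ to $T_n$. Assertion (ii) therefore extends to analytically measurable methods, the class provided by the usual selection theorems.

Two questions remain open. We do not know whether Theorem 3.2 (i) can be proved in ZFC alone. Nor do we have a criterion, beyond Lemma 2.3, for the existence of a consistent Borel method at tolerance zero.
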